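# Thompson Sampling For Combinatorial Bandits Without a Boost: Heavy Tails and the Degree of Polynomial Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known versions of Thompson Sampling (TS) with polynomial regret in combinatorial semi-bandits rescale their samples using the current time, so they do not sample from the posterior of a fixed model. We ask whether a mismatched model can achieve polynomial regret by itself. It can, but only with heavy tails. We give one prior, the same for every item, dimension and horizon, under which exact TS has polynomial regret. Conversely, every regular light-tailed sampler has exponential regret, whatever its prior and likelihood. When the samples have tail index $k>3$, the best achievable degree in the dimension is exactly $k+1$.

## 1 Introduction and Setting

We study linear combinatorial semi-bandits with $d$ items and a known family $\mathcal A$ of subsets of $[d]$, called actions. For $x\in\mathbb R^d$ we write $x(A):=\sum_{i\in A}x_i$. In round $t$ the learner plays $A(t)\in\mathcal A$, sees the rewards $X_i(t)$ for $i\in A(t)$, and earns their sum. The vectors $X(t)\in\{0,1\}^d$ are i.i.d. with unknown mean $\mu^\star$. Rewards in $[0,1]$ reduce to this case by random rounding. An instance is *independent* if the entries of $X(t)$ are independent.

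Let $A^\star$ be the optimal action, assumed unique, and let $\Delta_A:=\mu^\star(A^\star)-\mu^\star(A)$. The regret is
$$R(T):=\mathbb E\Big[\sum_{t\in[T]}\Delta_{A(t)}\Big].$$
The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$, and $m:=\max_{A\in\mathcal A}|A|$.

TS draws the mean of each item from a posterior and plays the best action for that draw. Zhang and Combes [18] found a *mismatched sampling paradox*. TS with the correct Bernoulli likelihood and a Beta prior (B-CTS) can have regret exponential in $m$, while their Gaussian algorithm BG-CTS has polynomial regret.

BG-CTS changes more than the model, however. It multiplies the posterior variance by a boost of order $1+m\ln\ln t/\ln t$. The law of an item's sample therefore depends on $m$, and it keeps changing while the item is not observed. This raises the question we study:

> *Is mismatch alone enough? Can one model of a single item, fixed once and for all and updated by Bayes' rule, give polynomial regret on every action set? If so, must its prior extend beyond the true parameter space?*

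We allow the model to have nuisance parameters besides the mean.

## 2 Related Work and Contribution

The regret bounds of [16, 13] for combinatorial TS contain a term exponential in $m$. For B-CTS with linear rewards this term is unavoidable [17], and [17] asks whether another prior can remove it. The regret of BG-CTS is $O(d\ln m\ln T/\Delta_{\min})$, plus a $\ln\ln T$ term, plus a polynomial with stated degrees $30,10,20$ in $m,d,1/\Delta_{\min}$ [18].

Huang, Hu and Pan [9] later obtained worst-case regret $\tilde O(m\sqrt{dT})$ by inflating the variance by $m\ln t$. They obtained $\tilde O(\sqrt{mdT})$ with an inflation of $\ln t$ and a seed shared by all items. Like CUCB [11], all these algorithms use the time $t$. For $m=1$, Gore and Kalyanakrishnan [7] study indices that use only an arm's own data, and Kim and Tewari [10] study the effect of the tail of a perturbation.

The closest precedent for our lower bound is due to Hamidi and Bayati [8]. They defeat Gaussian linear TS by stacking many small blocks, each of which biases the estimate through adaptive sampling (see also [12]). Their blocks use time-varying action sets. We borrow the stacking, but we need a fixed action set and must handle arbitrary samplers, including those with an optimistic bonus.

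**Our contribution:** **(i)** We propose J-CTS, to our knowledge the first TS with a fixed prior and exact posterior whose regret is polynomial in $d$, $1/\Delta_{\min}$ and $\ln T$. It does not need independent items.

**(ii)** We prove that light-tailed samplers have exponential regret, and that tail index $k$ forces regret $d^{k+1}$, which J-CTS matches. The proof uses the sampler's own posteriors as memory, so that a fixed action set simulates an adaptive adversary.

**(iii)** The regret of J-CTS grows like $(\ln T)^{1+\varepsilon}$. We show that $\varepsilon=0$ has an exponential cost for dependent items, and at most a quasi-polynomial cost for independent items.

## 3 Algorithms

### 3.1 Notation

The history $h_i(t)$ of item $i$ is the binary word of its observations before round $t$, and $N_i(t)$ is its length. We write $\mathcal H(t)$ for everything that happened before round $t$.

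The successive observations of item $i$, extended by independent draws if necessary, are i.i.d. Bernoulli$(\mu_i^\star)$, because each decision to observe precedes the draw. We denote the first $n$ of them by $X_{i,1:n}$. In an independent instance these $d$ sequences are independent.

### 3.2 Local samplers

A *local sampler* is a family $(Q_h)$ of laws on $\mathbb R$ indexed by binary words. In round $t$ it draws $\theta_i\sim Q_{h_i(t)}$ independently and plays a maximizer of $\theta(A)$, with ties broken uniformly at random. TS with any fixed one-item model is a local sampler.

Let $\phi(h)$ be the mean of $Q_h$. For a set $I$ of items, $\phi(I)$ is the current value of $\sum_{i\in I}\phi(h_i)$. The sampler is *regular with tail index $k>3$* if:

- **(R1)** For some $K$, $Q_h(|\theta|>x)\le Kx^{-k}$ for all $h$ and all $x>0$.
- **(R2)** Along an i.i.d. Bernoulli$(\nu)$ sequence, $\phi(X_{1:n})\to\nu$ almost surely, for every $\nu\in[0,1]$.
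- **(R3)** The prior $Q_\emptyset$ has positive mean and positive variance.

We enlarge $K\ge1$ so that it also bounds the first three absolute moments of every $Q_h$. The sampler is *light-tailed* if moreover $Q_h(|\theta|>x)\le Ke^{-x/K}$.

Regular light-tailed samplers include B-CTS with any Beta prior. They also include TS with a Gaussian likelihood of any fixed variance and a Gaussian prior of positive mean. One may add to these any nonnegative bonus that depends on $N_i$ and tends to $0$.

### 3.3 J-CTS

In J-CTS (Jackpot Combinatorial TS), the learner believes that an item may occasionally pay more than $1$. Given parameters $(p,q,\kappa)$, the reward is a jackpot $p+\kappa/q$ with probability $q$, and is Bernoulli$(p)$ otherwise. Its mean is $\theta=p+\kappa$.

Fix $\varepsilon>0$ and $k>3$, and set
$$\beta:=\frac1{1+\varepsilon},\qquad \alpha:=\frac{1+\beta}2,\qquad \gamma:=\frac{1-\beta}2 .$$
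The prior is built from five independent variables:

- $p$ is uniform on $[0,1]$, and $\chi\in\{0,1\}$ is a fair coin;
- $Y$ is Pareto, with $\mathbb P(Y>y)=y^{-k}$ for $y\ge1$;
- $\Lambda$ and $\Lambda'$ are positive stable, with $\mathbb Ee^{-u\Lambda}=e^{-u^\alpha}$ and $\mathbb Ee^{-u\Lambda'}=e^{-u^\beta}$.

We set
$$q:=1-e^{-\Lambda-\chi\Lambda'},\qquad \kappa:=10\min(\Lambda,1)+\chi Y .$$
Since $\kappa\ge q$, the jackpot exceeds $1$ almost surely. A binary history of length $n$ with $s$ ones thus has likelihood $p^s(1-p)^{n-s}e^{-n\Lambda}e^{-n\chi\Lambda'}$. Under the posterior, $p,\Lambda,\chi,Y$ remain independent, the law of $Y$ is unchanged, and
$$p\sim\mathrm{Beta}(s+1,n-s+1),\qquad \mathbb P(\chi=1)=\frac1{1+e^{n^\beta}},\qquad \mathbb Ee^{-u\Lambda}=e^{n^\alpha-(n+u)^\alpha}\quad(u\ge-n).\tag{1}$$

J-CTS is exact TS for this model. A round takes one linear maximization, and $\Lambda$ can be drawn exactly [3]. It is regular with tail index $k$, because $0\le\theta\le11+Y$ and $\phi(h)=(s+1)/(n+2)+o(1)$.

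Placing mass on an unobserved high reward is an idea from nonparametric TS [14]. Shaping a posterior through the rate at which the prior vanishes near the truth goes back to Freedman [5].

## 4 Main Results

**Theorem 1.** *On every instance, independent or not, and for all $T\ge2$, J-CTS satisfies*
$$R(T)\le C\Big[d\,\Delta_{\max}(\ln T)^{1+\varepsilon}+d\Big(\frac m{\Delta_{\min}}\Big)^{1+2/\varepsilon}+m^{k+1}\Big],$$
*where $C$ depends only on $\varepsilon$ and $k$.*

**Theorem 2.** *For every regular sampler with tail index $k$, there is $c>0$ such that the following holds. For every large $d$, some independent instance with $d$ items has $\Delta_{\min}\ge cd$ and*
$$R(T)\ge c\,d\,\min(T,d^k)\quad\text{for all }T.$$
*If the sampler is light-tailed, $d^k$ can be replaced by $e^{cd}$.*

The two theorems match. Consider instances with $d$ items and $\Delta_{\min}\ge1$, and horizons $d^k\le T\le e^d$. J-CTS with $\varepsilon=1$ has regret $O(d^{k+1})$ on all of them. Every regular sampler with tail index $k$ has regret $\Omega(d^{k+1})$ on one of them. The instances of Theorem 2 are statistically easy: CUCB has regret $O(d\ln T+d^2)$ on them [11].

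This gives a form of the paradox in which both learners apply Bayes' rule exactly. Every Bernoulli law lies in the Kullback–Leibler support of the J-CTS prior. A learner who is told, truthfully, that there are no jackpots sets $q=\kappa=0$ and runs B-CTS. This true information turns her polynomial worst-case regret into an exponential one.

The use of a prior on $\mathbb R^d$ for means in $[0,1]^d$ is presented as counterintuitive in [18]. Theorem 2 shows that, for a fixed model, unbounded support is necessary, and that Gaussian tails are still too light.

The next two results, proved in Appendix A, concern the exponent $1+\varepsilon$.

**Theorem 3.** *Suppose a regular sampler has regret $O(\ln T)$ on every two-armed Bernoulli bandit. Then there is $c>0$ such that, for every large $d$, some instance with $d$ dependent items has $\Delta_{\min}\ge cd$ and $R(T)\ge T^{1/8}$ at some horizon $T\ge e^{cd}$.*

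So no regular sampler has regret $\mathrm{poly}(d,1/\Delta_{\min})\ln T$ in the generality of Theorem 1.

**Theorem 4.** *For a variant of the J-CTS prior, still depending only on $\varepsilon$ and $k$, exact TS satisfies, on every independent instance and for all $T\ge 2$,*
$$R(T)\le C\Delta_{\max}\Big[\frac{dm^2}{\Delta_{\min}^2}\ln(dT)+d\Big(\frac m{\Delta_{\min}}\Big)^{2+2/\varepsilon}+e^{C(\ln2m)^{1+\varepsilon}}\Big].$$

## 5 Regret Analysis

Section 5.1 proves Theorem 1, and Sections 5.2 and 5.3 prove Theorem 2. Two concentration lemmas are deferred to Appendix B.

### 5.1 Regret upper bound

Here $C$ depends only on $\varepsilon$ and $k$. Define
$$\mathfrak C_t:=\{\forall i\in A(t):\ N_i(t)\ge1\text{ and }\theta_i\le\mu_i^\star+22N_i(t)^{-\gamma}\},$$
$$Z(t):=|\{i\in A^\star:\theta_i<\mu_i^\star\}|.$$
Samples are nonnegative and $\theta(A(t))\ge\theta(A^\star)$. Hence on $\mathfrak C_t$,
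$$\Delta_{A(t)}\le\sum_{i\in A^\star}(\mu_i^\star-\theta_i)+\sum_{i\in A(t)}(\theta_i-\mu_i^\star)\le Z(t)+22\sum_{i\in A(t)}N_i(t)^{-\gamma}.$$
Let $n_\Delta:=(44m/\Delta_{\min})^{1/\gamma}$. Items with $N_i(t)>n_\Delta$ contribute at most $\Delta_{\min}/2$ to the right-hand side. As in [15], we deduce that on $\mathfrak C_t$,
$$\Delta_{A(t)}\le2Z(t)+44\sum_{i\in A(t)}N_i(t)^{-\gamma}\,\mathbf 1\{N_i(t)\le n_\Delta\}.\tag{2}$$

#### 5.1.1 Regret due to $\bar{\mathfrak C}_t$

Let $L:=\lceil(2\ln T)^{1/\beta}\rceil$. Each item is played at most $L$ times while $N_i(t)<L$. By Lemma 7(b) and a union bound over the value of $N_i(t)$,
$$\sum_{t\in[T]}\mathbb P(\bar{\mathfrak C}_t)\le dL+3dT\sum_{n\ge L}e^{-n^\beta}\le dL+3d\sum_{n\ge1}e^{-n^\beta/2}\le Cd(\ln T)^{1+\varepsilon}.$$

#### 5.1.2 Regret due to $Z(t)$

With heavy tails, a single item can force its own selection. This lets us apply the single-arm comparison of [1] to each $i\in A^\star$ separately.

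Let $\mathfrak E_{i,t}$ be the event that $\theta(A)\le23m$ for every action $A\not\ni i$. It contains $\mathfrak C_t$, and it is independent of $\theta_i$ given $\mathcal H(t)$. If $\mathfrak E_{i,t}$ holds and $\theta_i>23m$, then $\theta(A^\star)>23m$, so $i\in A(t)$. Therefore
$$\mathbb P(\theta_i<\mu_i^\star,\ \mathfrak C_t\mid\mathcal H(t))\le r(h_i(t))\,\mathbb P(i\in A(t)\mid\mathcal H(t)),\qquad r(h):=\frac{Q_h(\theta<\mu_i^\star)}{Q_h(\theta>23m)}.$$
Every play of $i$ lengthens its history. Summing over $t$ and using Lemma 7(a) and (c),
$$\sum_t\mathbb P(\theta_i<\mu_i^\star,\mathfrak C_t)\le\sum_{n\ge0}\mathbb E\,r(X_{i,1:n})\le2(23m)^k\Big[1+\sum_{n\ge1}e^{n^\beta}\big(e^{-4n^\beta}+e^{-n^\alpha/5}\big)\Big].$$
The series converges because $\alpha>\beta$. So $\sum_t\mathbb E[Z(t)\mathbf 1\{\mathfrak C_t\}]\le Cm^{k+1}$.

#### 5.1.3 Putting everything together

Summed over the rounds where $\mathfrak C_t$ holds, the last term of (2) is at most $44d\sum_{1\le n\le n_\Delta}n^{-\gamma}\le88d\,n_\Delta^{1-\gamma}$. Since $(1-\gamma)/\gamma=1+2/\varepsilon$, Theorem 1 follows. ∎

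### 5.2 A program that makes any sampler pessimistic

Fix a regular sampler. Items of mean $0$ are *null*, and items of mean $1$ are *unit*. Let $z_n$ be the value of $\phi$ after $n$ zeros, so that $z_0>0$ and $z_n\to0$. Let $w$ be the first index with $z_w<z_0$, and fix $\tau\in(0,1/4]$ with $z_w\le(1-2\tau)z_0$.

A *marker* is a set of null items that are played together. It is *spent* after exactly $w$ plays. Its mean sample per item is at least $z_0$ before that, and at most $(1-2\tau)z_0$ when spent. A marker thus stores one bit.

For now we let the action set vary. A *program* is a finite list of *menus*, each made of one or two sets of independent items. Each menu serves as the action set for $w$ consecutive rounds.

**Proposition 5.** *There exist $\eta>0$ and a program, whose items are null except for a set $S$ of $g$ items of mean $1/2$, such that $\mathbb E\,\phi(S)\le g/2-\eta$ at the end of the program.*

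**Proof.** The program tests whether $S$ is underestimated. If so, it leaves $S$ alone. Otherwise it plays $S$ until any optimism has gone. There are four phases, and all sets named $U$ or $V$ are disjoint markers.

1. Repeat the menu $\{S\}$ until each item of $S$ has $n$ observations, where $n$ is a multiple of $w$ with $z_n\le1/4$.
2. For each $l\in[L]$, offer the *duel* $\{U_0^l,\ V^l\cup S\}$, where $|U^l_0|=|V^l|=H$.
3. For each $l\in[L]$ and $r=0,\dots,D-1$, offer $\{U^l_{r+1},\ U^l_r\cup V^l_r\}$. Here $|U_r^l|=|V_r^l|=u_r$, with $u_0=H$ and $u_{r+1}=\lceil(2-\tau)u_r\rceil$.
4. For each $l\in[L]$ and $r=D,\dots,D+D'-1$, offer $\{U^l_{r+1},\ U^l_r\cup V^l_r\cup S\}$, with sizes given by the same rule.

We take $H$ to be a perfect square and $L=\lambda\sqrt H$. The integers $g,\lambda,H,D',D$ are chosen in this order.

#### 5.2.1 The duels

A duel spends $U_0^l$ exactly when $S$ is not played in it. Let $\psi(\mathbf h)$ be the probability of this when $S$ enters the duel with histories $\mathbf h=(h_i)_{i\in S}$. Write $\phi(\mathbf h):=\sum_{i\in S}\phi(h_i)$.

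**Lemma 6.** *There are $a,b,\psi_0>0$, depending only on the sampler, such that for $H\ge H_0(g)$ and all $\mathbf h$,*
$$\big|\sqrt H\,\ln(\psi(\mathbf h)/\psi_0)+a\,\phi(\mathbf h)\big|\le b.$$

*Proof.* Suppose $U_0^l$ has won the first $j<w$ rounds. Then $\theta(U^l_0)-\theta(V^l)$ is a sum of $H$ i.i.d. variables with mean $z_j-z_0\ge0$ and variance $v_j>0$. It is compared with the independent variable $\theta(S)$.

If $z_j>z_0$, Chebyshev's inequality shows that $U_0^l$ wins the next round with probability $1-O_g(1/H)$.

If $z_j=z_0$, apply the Berry–Esseen theorem conditionally on $\theta(S)$. Then use $|\Phi(x)-\frac12-x/\sqrt{2\pi}|\le x^2$, where $\Phi$ is the normal distribution function. However ties are resolved, the winning probability is
$$\frac12-\frac{\phi(\mathbf h)}{\sqrt{2\pi v_jH}}+\frac{\zeta}{\sqrt H}+O_g(1/H),\qquad|\zeta|\le b_j,$$
where $b_j$ does not depend on $g$.

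Let $\mathcal J:=\{j<w:z_j=z_0\}$, which contains $0$. Summing the logarithms gives the claim with $\psi_0=2^{-|\mathcal J|}$, $a=\sum_{j\in\mathcal J}\sqrt{2/(\pi v_j)}$ and $b=1+2\sum_{j\in\mathcal J}b_j$. ∎

Let $\mathbf h$ be the histories of $S$ after phase 1. Let $\mathfrak S$ be the event that $S$ is not played in phase 2, so that $\mathbb P(\mathfrak S\mid\mathbf h)=\psi(\mathbf h)^L$. With probability $2^{-ng}$ all observations of phase 1 are zeros, and then $\phi(\mathbf h)\le g/4$. Keeping only this outcome and those with $\phi(\mathbf h)>g/2$,
$$\mathbb E[(\phi(\mathbf h)-g/2)\mathbf 1_{\mathfrak S}]\le\psi_0^L\Big[Kg\,e^{-\lambda(ag/2-b)}-\frac g4\,2^{-ng}e^{-\lambda(ag/4+b)}\Big].\tag{3}$$
Choose $g>8b/a$, and then $\lambda$ so large that the bracket is negative. Call its value $-4\eta_0$. It does not depend on $H$.

#### 5.2.2 Amplifying the outcome

A menu of phase 3 or 4 *works* if the following holds:

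- if $U_r^l$ is spent at its start, the first option wins all $w$ rounds;
- otherwise, the second option wins the first round.

When the menu works, $U^l_{r+1}$ ends up spent if and only if $U^l_r$ was.

In either case the intended option leads in mean by at least $\tau z_0u_r-z_0-Kg$, and the variances are $O_g(u_r)$. So for large $H$, given the past, the menu fails with probability at most $C_g/u_r$. Since $u_{r+1}\ge7u_r/4$, the $l$-th chain of menus has a failure at some step $r\ge r_0$ with probability at most $3C_g/u_{r_0}$. Put $\xi:=3C_g/H$.

Let $\mathfrak R$ be the event that all the $U_D^l$ are spent after phase 3. Given phases 1 and 2, the $L$ chains of phase 3 are independent, and the law of chain $l$ depends only on the number of plays of $U_0^l$. Hence $\mathbb P(\mathfrak R\mid\mathfrak S,\mathbf h)$ does not depend on $\mathbf h$, and it is at least $1-L\xi\ge1/2$ for large $H$.

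Let $\bar\psi:=\sup\psi\le\psi_0e^{(aKg+b)/\sqrt H}$. For $I\subset[L]$, the probability that exactly the duels in $I$ leave $U_0^l$ unspent, and that $\mathfrak R$ still occurs, is at most $\bar\psi^{L-|I|}\xi^{|I|}$. Therefore
$$\mathbb P(\mathfrak R\setminus\mathfrak S)\le(\bar\psi+\xi)^L-\bar\psi^L\le L\xi(\bar\psi+\xi)^{L-1}=\psi_0^L\,O_{g,\lambda}(H^{-1/2}).$$
Let $\mathbf h'$ be the histories of $S$ after phase 3, which equal $\mathbf h$ on $\mathfrak S$. By (3), we can fix $H$ so that, for every $D$,
$$\mathbb E[(\phi(\mathbf h')-g/2)\mathbf 1_{\mathfrak R}]\le-2\eta_0\psi_0^L+Kg\,\mathbb P(\mathfrak R\setminus\mathfrak S)\le-\eta_0\psi_0^L=:-3\eta .$$

#### 5.2.3 Putting everything together

Suppose all menus of phase 4 work. On $\mathfrak R$, the set $S$ is not played again. Off $\mathfrak R$, it is played at least $D'$ times. So at the end of the program,
$$\mathbb E\,\phi(S)-\frac g2\le-3\eta+g\,\mathbb E\sup_{n'\ge D'}\Big|\phi(X_{1:n'})-\frac12\Big|+2Kg\cdot\frac{3C_gL}{u_D},$$
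where $X_1,X_2,\dots$ are fair coins. By (R2) and bounded convergence, the middle term is at most $\eta$ for large $D'$. The last term is at most $\eta$ for large $D$. ∎

### 5.3 Regret lower bound

#### 5.3.1 The instance

Let the program have $\ell$ items and $J$ menus, and assume without loss of generality that $\eta\le1/2$. Set
$$\delta:=\eta/30,\qquad\omega:=2K\ell+3,\qquad\Gamma:=\lceil(J+1)\omega/(2\tau)\rceil .$$
Choose $n_1\ge 1$ such that a unit item with at least $n_1$ observations has $|\phi-1|\le\delta/(\Gamma+g)$. Below, $M\to\infty$ and all constants are independent of $M$.

Take $M$ copies of the program. Let $P$ be the set of their items and $S^\star\subset P$ the union of the copies of $S$. Let $\mathcal M_j$ consist of all unions of one option from the $j$-th menu of each copy. Add the following new items:

- a set $G$ of $\Gamma M$ unit items;
- sets $B\subset B^+$ of unit items, of sizes $\lfloor(g/2-2\eta/3)M\rfloor$ and $\lfloor(g/2-\eta/3)M\rfloor$;
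- sets $F_1,\dots,F_J$ of null items, called *timers*, with $|F_j|=\lceil(\Gamma+(J+1-j)\omega)M/z_0\rceil$;
- sets $F'_1,\dots,F'_{n_1}$ of $fM$ null items each, where $f$ is a large integer chosen below.

The action set is fixed and has five types of action.

| Type | Actions |
|---|---|
| optimal | $A^\star=G\cup S^\star$ |
| incumbent | $G\cup B^+$ |
| escape | $G\cup B$, and the symmetric difference $(G\cup B)\,\triangle\,\{i\}$ for each item $i$ |
| program | $F_j\cup O$ for $j\in[J]$ and $O\in\mathcal M_j$ |
| warm-up | $G\cup B^+\cup F'_j$ for $j\in[n_1]$ |

We have $d=\Theta(M)$ and $\Delta_{\min}\ge\eta M/3$. Padding with unused items gives every large $d$. Linear maximization over this action set takes polynomial time.

An *outlier* is an item with $|\theta_i|>\delta M/(3k)$. Let $\bar\theta$ be $\theta$ with its outliers replaced by $0$. A round is *clean* if three conditions hold:

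- it has at most one outlier;
- $\sum_{i\in P}|\bar\theta_i|\le(K\ell+\delta)M$;
- $|\bar\theta(I)-\phi(I)|\le\delta M$ for each $I$ among $G$, $B$, $B^+\setminus B$, $S^\star$, the $F_j$ and the $F_j'$.

By Lemma 8, any fixed number of rounds are all clean and free of outliers with probability $1-o(1)$.

#### 5.3.2 The sampler runs the program

Consider clean rounds without outliers. Actions of the first four types have samples $O(M)$ in absolute value, with a constant independent of $f$. Choose $f$ so that a warm-up action whose $F'_j$ has never been played beats all of them. Then the first $n_1$ rounds are warm-ups. From then on, every set $I$ of unit items has $\big|\phi(I)-|I|\big|\le\delta M$.

Choose $n_2$ with $f|z_n|\le\delta$ for all $n\ge n_2$. After round $n_1$, let $F_j$ be the first unspent timer, and suppose the later timers have never been played. The samples of the actions, divided by $M$, satisfy the following bounds.

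| Actions | Sample divided by $M$ |
|---|---|
| program, with timer $F_j$ | $\ge\Gamma+(J-j)\omega+K\ell+2$ |
| program, with a later timer | $\le\Gamma+(J-j)\omega+K\ell+1$ |
| program, with a spent timer | $\le\Gamma-2$ |
| optimal, incumbent, escape, and warm-ups already played $n_2$ times | $\le\Gamma+K\ell+1$ |

The third line uses that a spent timer $F$ has
$$\phi(F)\le(1-2\tau)\big((\Gamma+J\omega)M+z_0\big)\le(\Gamma-\omega)M+z_0.\tag{4}$$
So the sampler plays either a warm-up played fewer than $n_2$ times, or the best action $F_j\cup O$ with $O\in\mathcal M_j$. By induction it goes through $\mathcal M_1,\dots,\mathcal M_J$ in order, $w$ times each. It finishes by round $t_0:=n_1+n_1n_2+Jw$.

Which rounds are warm-ups may depend on the samples of $P$. To deal with this, generate each sample from the item's history and a fresh uniform seed, and break ties by a fresh random ordering of $\mathcal A$ in each round. For each *deterministic* set of $Jw$ rounds in $[t_0]$, run the menus $\mathcal M_j$ with the seeds, orderings and rewards of those rounds.

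Maximization and uniform tie-breaking over $\mathcal M_j$ factorize across copies, so each such run consists of $M$ independent runs of the program. By Proposition 5 and the law of large numbers, with probability $1-o(1)$ it ends with
$$\phi(S^\star)\le(g/2-\eta+\delta)M.\tag{5}$$
There are at most $2^{t_0}$ such runs, and the actual run is one of them. So with probability $1-o(1)$, the program ends with all timers spent, $A^\star$ never played, and (5) true.

#### 5.3.3 The optimal action stays hidden

We claim that afterwards, as long as all rounds are clean and at most $\delta M/(2K)$ of them have had an outlier:

- neither $A^\star$ nor a program action is played;
- an escape action is played only in a round with an outlier.

We argue by induction. An escape action contains at most one item outside $G\cup B^+$, and the incumbent and the warm-ups avoid $P$ and the timers. So $\phi(S^\star)$ and each $\phi(F_j)$ have moved by at most $\delta M$ since the program ended. By (4) and (5),
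$$\bar\theta(B)-\bar\theta(S^\star)\ge(\eta/3-5\delta)M-1>0,\qquad\bar\theta(F_j\cup O)\le(\Gamma-2)M<\bar\theta(G\cup B).$$
Thus under $\bar\theta$, the action $G\cup B$ strictly beats $A^\star$ and all program actions.

If there is no outlier, then $\theta=\bar\theta$. Moreover $\theta(B^+\setminus B)\ge(\eta/3-2\delta)M-1>\max_i|\theta_i|$, so the incumbent beats every escape action.

If item $i$ is an outlier, every action satisfies $\theta(A)\le\bar\theta(A)+\max(\theta_i,0)$. One of $G\cup B$ and $(G\cup B)\triangle\{i\}$ has sample exactly $\bar\theta(G\cup B)+\max(\theta_i,0)$, so it beats $A^\star$ and all program actions. This proves the claim.

#### 5.3.4 Putting everything together

By Lemma 8, the first $c_1M^k$ rounds are all clean with probability $1-O(M^{2-k})$. The expected number of them with an outlier is $O(c_1M)$. For small $c_1$, Markov's inequality shows that this number is at most $\delta M/(2K)$ with probability at least $3/4$.

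Hence, with probability at least $1/2$, $A^\star$ is not played in the first $c_1M^k$ rounds, and each of these rounds costs at least $\eta M/3$. For a light-tailed sampler, the last part of Lemma 8 gives the same conclusion for $e^{c_1M}$ rounds. Theorem 2 follows. ∎

## 6 Conclusion

A fixed Bayesian model can replace the boost of BG-CTS in removing the exponential regret of TS. Its samples must be heavy-tailed, and their tail index determines the degree of the polynomial. Our dependence on $T$ is weaker than that of BG-CTS. For independent items, we do not know whether the quasi-polynomial term of Theorem 4 can be made polynomial.

## Appendix A. Proofs of Theorems 3 and 4

### A.1 Proof of Theorem 3

We use a change of measure, in the spirit of [4].

*A two-armed bandit.* Take two arms of means $1/2$ and $3/4$. The first is played at most $C_1\ln T$ times in expectation. It is also played infinitely often almost surely. Otherwise, for some $n$, it would be played at most $n$ times with positive probability. The same would then hold if its mean were $7/8$, giving linear regret.

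Fix $\delta\in(0,1/20)$ with $(1-10\delta)^{4C_1}\ge e^{-1/8}$. Call a word $h$ *quiet* if $Q_h(\theta>2K)\le T^{-1/2}$. Call it a *trap* if it is quiet, $\phi(h)\le1/2+\delta$, and its length is at most $4C_1\ln T$.

The sample of the second arm is at most $2K$ with probability at least $1/2$. So when $h_1(t)$ is not quiet, the first arm is played with probability at least $T^{-1/2}/2$. The expected number of such rounds is therefore at most $2C_1\sqrt T\ln T$.

Hence there is $t\in(T/2,T]$ at which $h_1(t)$ is quiet with probability $1-o(1)$. By (R2) and Markov's inequality, $h_1(t)$ is then a trap with probability at least $1/2$, for large $T$. So a sequence of fair coins begins with a trap with probability at least $1/2$. A Bernoulli$(1/2+5\delta)$ sequence does so with probability at least
$$\tfrac12(1-10\delta)^{4C_1\ln T}\ge\tfrac12T^{-1/8}.$$

*The instance.* Let $A^\star$ consist of $M$ items that all receive the same Bernoulli$(1/2+5\delta)$ reward. Let $B$ be a set of $\lfloor(1/2+4\delta)M\rfloor$ unit items, and let every subset of $B$ be an action. As in Section 5.3.2, add a constant number of warm-up actions $B\cup F'_j$. With probability $1-o(1)$ they are played first, and afterwards every item of $B$ has $\phi\ge1-\delta$. We have $d=\Theta(M)$ and $\Delta_{\min}\ge\delta M$.

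Suppose the warm-up has succeeded and the common history of $A^\star$ is a trap.

- The best subset of $B$ has sample $\sum_{i\in B}\max(\theta_i,0)$, whose mean is at least $(1/2+3\delta)M$.
- Except with probability $MT^{-1/2}$, the sample of $A^\star$ equals $\sum_{i\in A^\star}\min(\theta_i,2K)$, whose mean is at most $(1/2+\delta)M$.

The summands have bounded second moments and are bounded on the relevant side. By the one-sided Bernstein inequality [2], each sum crosses $(1/2+2\delta)M$ with probability at most $e^{-c_2M}$.

Take $T=\lfloor e^{c_2M}\rfloor$. From a trap, $A^\star$ is then played with probability at most $T^{-1/3}$ per round. So with probability at least $T^{-1/8}/4$, it is played at most $4C_1\ln T$ times in the first $T^{1/4}$ rounds. For large $M$ this gives $R(T)\ge\delta M\,T^{1/8}/8\ge T^{1/8}$. ∎

### A.2 Proof of Theorem 4

Replace $\Lambda'$ by $1$, add an independent standard exponential variable $\Xi$, and set
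$$q:=1-e^{-\Lambda-\chi-\Xi},\qquad\kappa:=10\min(\Lambda,1)+\chi Y+\sqrt\Xi .$$
Again $\kappa\ge q$ and the posterior factorizes. The laws of $p,\Lambda,Y$ are as before, while $\mathbb P(\chi=1)=1/(1+e^n)$ and $\mathbb P(\sqrt\Xi>y)=e^{-(n+1)y^2}$.

*Optimism.* Consider an item of mean $\nu$ with $n\ge3$ observations and empirical mean $\hat\mu$. Let $W_n:=\max(\nu-\hat\mu-n^{-\gamma},0)$. By (6) and (7) below,
$$Q_h(\theta\ge\nu)\ge\big(1-e^{-2n^\beta}-e^{-n^\alpha/5}\big)\,e^{-(n+1)W_n^2}.$$
Hoeffding's inequality gives $\mathbb P(W_n>y)\le e^{-2n^\beta-2ny^2}$ for $y\ge0$, so $\mathbb Ee^{(n+1)W_n^2}\le1+2e^{-2n^\beta}$. Thus $\mathbb E[1/Q_h(\theta\ge\nu)-1]\le Ce^{-2n^\beta}$ for large $n$.

Let $n_0:=\lceil C(\ln2m)^{1+\varepsilon}\rceil$. Summing over $n\ge n_0$ shows that
$$\Psi_i:=\sup_{n\ge n_0}\frac1{Q_{X_{i,1:n}}(\theta\ge\mu_i^\star)}\quad\text{satisfies}\quad\mathbb E\Psi_i\le1+\frac1m .$$
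By independence, $\mathbb E\prod_{i\in A^\star}\Psi_i\le e$. Products of this kind also appear in [13].

*Counting rounds.* Let $x:=\Delta_{\min}/(3m)$ and $L:=\lceil C(x^{-2}\ln(dT)+x^{-1/\gamma})\rceil$. An *accident* is a round in which some item with $N_i(t)\ge L$ has $|\theta_i-\mu_i^\star|>x$. By (6), (7) and the laws of $\chi$ and $\Xi$, such a deviation has probability at most $5e^{-nx^2/60}$ at any count $n\ge(60/x)^{1/\gamma}$. So an accident occurs in $[T]$ with probability at most $1/T$, and it suffices to count rounds up to the first one.

Call a round *useful* if it is an accident or if it plays an item with $N_i(t)<L$. At most $dL+1$ of the rounds we count are useful. The others satisfy $\theta(A(t))\le\mu^\star(A(t))+\Delta_{\min}/3$. We split them according to $N^\star:=\min_{i\in A^\star}N_i(t)$.

- If $N^\star\ge L$, a round that is not useful plays $A^\star$.
- For $N^\star<n_0$, repeat Section 5.1.2 with "not useful" in place of $\mathfrak C_t$ and with $r(h)=\mathbf 1\{|h|<n_0\}/Q_h(\theta>23m)$. The expected number of such rounds is at most $2mn_0e^{n_0}(23m)^k$.
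- If $n_0\le N^\star<L$, the round is useful whenever $\theta(A^\star)\ge\mu^\star(A^\star)$. Given $\mathcal H(t)$, this has probability $p_t\ge1/\prod_{i\in A^\star}\Psi_i$. The expected number of these rounds is at most the expected sum of $\mathbf 1\{t\text{ useful}\}/p_t$ over them, which is at most $e(dL+1)$.

Multiplying the total by $\Delta_{\max}$ proves the theorem. ∎

## Appendix B. Concentration results

**Lemma 7.** *Let $\theta$ be the J-CTS sample after $n\ge1$ i.i.d. Bernoulli$(\nu)$ observations. Then:*

*(a)* $\mathbb P(\theta<\nu)\le e^{-4n^\beta}+e^{-n^\alpha/5}$.

*(b)* $\mathbb P(\theta>\nu+22n^{-\gamma})\le3e^{-n^\beta}$.

*(c) For every word $h$, including the empty one, and all $y\ge1$, $Q_h(\theta>y)\ge\frac12e^{-|h|^\beta}y^{-k}$.*

**Proof.** Given $s=n\hat\mu$ ones, $p$ is distributed as the $(s+1)$-th smallest of $n+1$ independent uniform variables. So $p\le v$ implies that at least $s$ of the first $n$ lie below $v$, and $p>v$ implies that at most $s$ do. Apply Hoeffding's inequality to this binomial count, and then to its difference with $s$:
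$$\mathbb P(p\le\hat\mu-y\mid h)\le e^{-2ny^2},\qquad\mathbb P(p\le\nu-y)\le e^{-ny^2},\qquad\mathbb P(p>\nu+y)\le e^{-ny^2}.\tag{6}$$
Chernoff's bound with $u=n$ and $u=-n$ in (1), together with $2^\alpha-1>2/5$, gives
$$\mathbb P(\Lambda\le n^{-\gamma}/5)\le e^{-n^\alpha/5},\qquad\mathbb P(\Lambda\ge y)\le e^{n^\alpha-ny}.\tag{7}$$
Take $y=2n^{-\gamma}$, and note that $1-2\gamma=\beta$, $1-\gamma=\alpha$ and $\mathbb P(\chi=1)\le e^{-n^\beta}$. This yields (a) and (b). Part (c) follows from $\theta\ge\chi Y$. ∎

**Lemma 8.** *In the instance of Section 5.3, given any past, a round has an outlier with probability $O(M^{1-k})$ and fails to be clean with probability $O(M^{2-2k})$. For a light-tailed sampler, both probabilities are $e^{-\Omega(M)}$.*

**Proof.** This is the truncation argument of Fuk and Nagaev [6]. Let $y:=\delta M/(3k)$. By (R1) and independence, there is an outlier with probability at most $dKy^{-k}$, and there are at least two with probability at most $(dKy^{-k})^2$.

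Truncation moves each mean by at most $K/y$, so it moves the mean of any sum by $O(1)$. The centered truncated variables are bounded by $y':=y+K$ and have total variance at most $Kd$. By Bennett's inequality [2], their sum exceeds $x$ in absolute value with probability at most $2(eKd/(xy'))^{x/y'}$. For $x=2ky'=2\delta M/3+O(1)$, this is $O(M^{-2k})$. The same bound applies to the $|\bar\theta_i|$, and only a constant number of sums are involved.

For a light-tailed sampler, an outlier appears with probability at most $dKe^{-y/K}$. Bernstein's inequality for subexponential variables [2] then applies to the untruncated sums. ∎
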